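\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eX}{\mathbf{X}}
\newcommand{\eW}{\mathbf{W}}
\newcommand{\eZ}{\mathbf{Z}}
\newcommand{\eS}{\mathbf{S}}
\newcommand{\eI}{\mathbf{I}}
\newcommand{\ex}{\mathbf{x}}
\newcommand{\ey}{\mathbf{y}}
\newcommand{\ev}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\bm{\beta}}
\newcommand{\eSig}{\bm{\Sigma}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\eop}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}

\title{Right-censored expectile models with many covariates:\\
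the minimax rate for the intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many explanatory variables an accelerated failure time model can contain before its expectile intercept ceases to be estimable at the rate $n^{-1/2}$. The errors are continuous, independent of the covariates and of bounded fourth moment, with no condition on a density. The $p\le n/\log^2 n$ covariates are centered Gaussian with an unknown well-conditioned covariance matrix, the coefficient vector is bounded, and the censoring is independent and satisfies a positivity condition. For every expectile index $\tau\ne1/2$, the minimax rate for the intercept is, up to constants,
\[
n^{-1/2}+\Big(\frac pn\Big)^{5/4}\frac{(\log\log n)^{1/2}}{(\log n)^{3/4}} .
\]
Uniform root-$n$ estimation is therefore possible exactly when $p=O\big((n\log n)^{3/5}(\log\log n)^{-2/5}\big)$. The lower bound holds under any independent censoring, and also for independent sub-Gaussian covariates with bounded densities. The upper bound is attained by a minimum distance step followed by deconvolution; we do not provide an efficient algorithm for it. In contrast, the usual expectile estimator has a worst-case error of order at least $(p/n)^{1/2}$ when $p\to\infty$, even without censoring.\\

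\noindent\textbf{Keywords}: Accelerated failure time, right-censoring, expectile, minimax rate, growing dimension, deconvolution.\\
\noindent\textbf{MSC 2020 Subject Classification}: 62N02, 62C20, 62J05, 62G20.
\end{abstract}

\section{Introduction}

In the accelerated failure time (AFT) model, the logarithm of a survival time follows a linear regression. When the errors are asymmetric, it can be fitted with the expectile loss of \cite{NP87}, which generalizes least squares (LS) and, unlike the quantile loss, is differentiable. \cite{Seipp21} combine this loss with inverse probability of censoring weights. \cite{C24} uses Kaplan--Meier weights and studies root-$n$ consistency, asymptotic normality and the oracle property of an adaptive LASSO version. Two features of that paper lead to our question. Its i.i.d.\ continuous errors need only a fourth moment and a zero expectile, with no condition on their density. Also, the method is intended for a number $p$ of variables that may be close to $n$, although $p$ is fixed in the theorems, as it is in \cite{C25}. We ask how large $p$ can be, for any estimator, under such errors. We study the intercept, since with errors independent of the covariates it is the only coefficient of the conditional expectile that depends on the index $\tau$.

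Most earlier results in growing dimension meet a barrier at $p\asymp n^{1/2}$. \cite{Huber73} discusses the bias of M-estimators under asymmetric errors. \cite{Portnoy86} and \cite{Mammen96} show, for smooth error densities, that the empirical distribution of the residuals has a bias of order $p/n$, and \cite{Bai21} find a bias of this order in quantile regression. For uncensored expectile models, \cite{C21} and \cite{BC26} let $p$ grow with $n$; the design condition in the latter paper implies $p=o(n^{1/2})$. Smoothness allows the barrier to be passed. \cite{Lin24} prove that the jackknife restores root-$n$ consistency up to $p\approx n^{2/3}$ for smooth estimating equations. In Gaussian shift models, \cite{KZ21} obtain the minimax rate $n^{-1/2}+(p/n)^{s/2}$ over functionals of smoothness $s$. The expectile score, however, contains an absolute value. Without a condition on the error density, its expectation is in general only Lipschitz.

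A second line of work concerns such nonsmooth functionals. A residual is an error blurred by a noise of size about $(p/n)^{1/2}$, which led \cite{EKP18} to deconvolve residuals. Deconvolving an absolute moment from Gaussian noise gains only logarithmic factors over the noise level (see \citealp{LNS99}, \citealp{HL08}, \citealp{CL11}, \citealp{Pensky17}). This suggests that no polynomial growth of $p$ is compatible with a root-$n$ intercept. We show that this is not the case. The irregularities of the error law that obstruct deconvolution also allow the slopes to be estimated more accurately, and this reduces the blur. The balance between the two effects produces the exponent $5/4$. We know of no earlier work that gives this rate, with or without censoring.

The paper makes three contributions, all for $\tau\ne1/2$ and under the assumptions of Section \ref{sec_model}. First, for $p\le n/\log^2n$, no estimator of the intercept converges uniformly faster than
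\begin{equation}\label{rate}
r_{n,p}\equiv n^{-1/2}+\Big(\frac pn\Big)^{5/4}\frac{(\log\log n)^{1/2}}{(\log n)^{3/4}} .
\end{equation}
Second, for centered Gaussian covariates and under a positivity condition on the censoring, we construct an estimator that attains $r_{n,p}$, logarithms included. The critical dimension is thus $n^{3/5}$ up to explicit logarithmic factors. Third, for every sequence $p\to\infty$ with $p=o(n)$, we give a fixed error law for which the expectile estimator is not root-$n$ consistent, even without censoring.

Section \ref{sec_model} gives the notation, the model and the assumptions. Section \ref{sec_results} contains the lower bound, the new estimator and the comparison with the censored expectile estimator. All proofs are in Section \ref{sec_proofs}.

\section{Model and assumptions}\label{sec_model}

We begin with notation. Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual norms of functions on $\R$. The letter $N$ denotes a standard normal variable independent of everything else, and $\phi$ is its density. The Fourier transform is $\FF u(\omega)\equiv\int u(x)e^{-i\omega x}dx$. The concentration function of a law $F$ is $Q_F(h)\equiv\sup_tF([t,t+h])$.

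The model is
\begin{equation}\label{model}
T_i^*=\alpha+\eX_i^\top\eb+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $\eX_i\in\R^p$ and $p=p_n$. The failure time $T_i=\exp(T_i^*)$ is censored by ${\cal C}_i\in(0,\infty]$, whose survival function is $G_0$. We observe $\eX_i$, $Y_i\equiv\min(T_i,{\cal C}_i)$ and $\delta_i\equiv\ind_{T_i\le{\cal C}_i}$. For a fixed $\tau\in(0,1)$, the expectile loss and its derivative are
\[
\rho_\tau(x)\equiv|\tau-\ind_{x<0}|\,x^2,\qquad g_\tau(x)\equiv\rho_\tau'(x)=x+\theta|x|,\qquad \theta\equiv2\tau-1 .
\]
The slopes of $g_\tau$ lie between $1-|\theta|>0$ and $2$.

Fix $M\ge1$ and $\zeta\in(0,1)$. We use the following assumptions.
\begin{description}
\item[(A1)] The triples $(\eX_i,\varepsilon_i,{\cal C}_i)$ are i.i.d., and their three components are independent.
\item[(A2)] $\varepsilon$ has a continuous distribution function, $\E[\varepsilon^4]\le M$ and $\E[g_\tau(\varepsilon)]=0$.
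\item[(A3)] $|\alpha|\le1$ and $\|\eb\|\le1$.
\item[(A4)] $G_0$ is continuous and $\PP[G_0(T)<\zeta]\le1/n$.
\item[(A5)] $\eX\sim{\cal N}_p(\mathbf 0,\eSig)$, where the eigenvalues of $\eSig$ lie in $[1/M,M]$.
\end{description}
Let ${\cal P}_n$ be the set of models satisfying (A1)--(A5). The error law, $G_0$ and $\eSig$ are all unknown. For the lower bound, (A4) is not needed and (A5) is replaced by:
\begin{description}
\item[(A5$'$)] The components $X_j$ of $\eX$ are independent and centered, have densities bounded by $M$, and satisfy $\E[\exp(X_j^2/(4M))]\le2$.
\end{description}

Assumption (A1) is the independence used in \cite{C24}, and (A2) is a uniform version of the error assumption of that paper. Our upper bound uses only the second moment. Assumption (A4) is our positivity condition. It asks that follow-up cover almost the whole range of $T$, because an expectile depends on both tails. Assumption (A5$'$) holds for ${\cal N}_p(\mathbf 0,\eI)$. It also holds for the uniform law on $[-1,1]^p$, which is a bounded design as in \cite{C24}.

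We write $W\equiv\alpha+\varepsilon$ and denote its law by $F$. Then $\E[W^2]\le4M$, and $\alpha$ is the unique zero of $\Psi(t)\equiv\E[g_\tau(W-t)]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\tau,M,\zeta)$ and may change from line to line.

Finally, fix an even Schwartz function $\chi$ with $0\le\FF\chi\le1$, $\FF\chi=1$ on $[-1,1]$ and $\FF\chi=0$ outside $[-2,2]$. Put
\[
\psi(x)\equiv\chi(x)-\tfrac12\chi(x/2).
\]
Then $\FF\psi(\omega)=\FF\chi(\omega)-\FF\chi(2\omega)$ is nonnegative and vanishes unless $1/2\le|\omega|\le2$. Moreover, $\sum_{h\in2^{\mathbb Z}}\FF\psi(h\omega)=1$ for $\omega\neq0$.

\section{Estimators and minimax rate}\label{sec_results}

We start with the lower bound. It applies even to estimators that know the laws of the covariates and of the censoring variable.

\begin{theorem}\label{th_lower}
Let $\tau\ne1/2$ and $1\le p\le n/\log^2n$. For each $n$, fix any censoring law and any design law satisfying (A5\/$'$). There is $c>0$, depending only on $\tau$ and $M$, such that
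\[
\liminf_{n\to\infty}\ \inf_{\widehat\alpha_n}\ \sup\ \PP\big[|\widehat\alpha_n-\alpha|\ge c\,r_{n,p}\big]\ge\frac14 .
\]
The infimum is over all estimators, and the supremum is over all $\alpha$, $\eb$ and error laws satisfying (A1)--(A3).
\end{theorem}

The exponent has a simple explanation. An oscillation of the error density with amplitude $a$ and width $h$ moves the expectile by about $ah^2$, and $n$ errors carry information $na^2h$ about it. The unknown slopes hide the oscillation when $h\lesssim(p/n)^{1/2}$ and $na^2h\lesssim p$. At these limits, $ah^2\asymp(p/n)^{5/4}$.

\begin{remark}\label{rem_oracle}
Variable selection does not remove this limit. Theorem \ref{th_lower} applies to the model formed by the $q$ relevant variables alone. Hence a uniform oracle property that includes a root-$n$ intercept requires $r_{n,q}=O(n^{-1/2})$, even if the relevant variables are known.
\end{remark}

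We now construct an estimator that attains the bound. Split the sample into five blocks $I_1,\dots,I_5$ of size $m\equiv\lfloor n/5\rfloor$, and set
\[
\bar p\equiv\max(p,n^{1/2}),\qquad \eta\equiv(\bar p/n)^{1/2},\qquad \kappa\equiv\bar p^{1/4}n^{-1/2}\log n,\qquad R\equiv\tfrac1{10}(\log n)^{1/2},
\]
and ${\cal H}\equiv2^{\mathbb Z}\cap[1/n,1]$.

\medskip\noindent\textit{Step 1: weights.} Let $\widehat G$ be the Kaplan--Meier estimator of $G_0$ computed on $I_1$, held constant after the last observation. Define
\[
w_i\equiv\frac{\delta_i}{\max(\widehat G(Y_i),\zeta)},\qquad \widehat\E_j[f]\equiv\frac1m\sum_{i\in I_j}w_if(\eX_i,\log Y_i).
\]

\noindent\textit{Step 2: slopes.} A \emph{candidate} is a triple $\vartheta=(\bb,H,\eSig')$, where $\|\bb\|\le1$, $H$ is a continuous law with second moment at most $4M$, and $\eSig'$ is as in (A5). Write $\E_\vartheta[f]$ for the expectation of $f(\eX,T^*)$ when $\eX\sim{\cal N}_p(\mathbf 0,\eSig')$ and $T^*-\eX^\top\bb$ has law $H$ and is independent of $\eX$. The candidate is \emph{admissible} if it passes two families of tests. The first is
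\begin{equation}\label{T1}
\big|\widehat\E_2[f]-\E_\vartheta[f]\big|\le K\eta
\end{equation}
for all $f(\ex,z)=\mathrm{sgn}(\ex^\top\ev)\ind_{z-\ex^\top\bb'>t}$ with $\ev\ne\mathbf 0$, $\|\bb'\|\le1$ and $t\in\R$. The second is
\begin{equation}\label{T2}
\big|\widehat\E_2[f]-\E_\vartheta[f]\big|\le K\Big(\eta\sqrt{Q_H(h)\,\ell}+\eta^2\ell\Big),\qquad \ell\equiv\log\Big(3+\frac{\|\bb'-\bb\|}{h}\Big),
\end{equation}
for all $f(\ex,z)=\psi((z-\ex^\top\bb'-t)/h)$ with $\|\bb'\|\le1$, $|t|\le n$ and $h\in{\cal H}$. The constant $K=K(M,\zeta)$ is given by Lemma \ref{lem_adm}. Let $\check\eb_n$ be the first component of any admissible candidate, or $\mathbf 0$ if there is none. Since $\E_\vartheta[f]$ is continuous in $(\ev,\bb',t)$, the proofs need the tests only at rational indices, so the choice can be made measurably.

\medskip\noindent\textit{Step 3: size of the blur.} The residual $T^*-\eX^\top\check\eb_n$ of a new observation has the law of $W+\sigma N$, where
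\[
\sigma^2\equiv(\check\eb_n-\eb)^\top\eSig(\check\eb_n-\eb).
\]
With $\bm\Omega\equiv(m-p+1)\big(\sum_{i\in I_3}\eX_i\eX_i^\top\big)^{-1}$ and $\bm\xi_i\equiv w_i\eX_i(\log Y_i-\eX_i^\top\check\eb_n)$, we estimate $\sigma$ from below by
\[
\check\sigma\equiv\big(\sqrt{U_+}-\kappa\big)_+,\qquad U\equiv\frac1{m(m-1)}\sum_{i\ne j\in I_4}\bm\xi_i^\top\bm\Omega\,\bm\xi_j .
\]

\noindent\textit{Step 4: deconvolution.} Define an even Schwartz function $k$ by
\[
\FF k(\omega)\equiv-\frac{2(e^{\omega^2/2}-1)}{\omega^2}\,\FF\chi(\omega/R).
\]
Put $k_s(x)\equiv s\,k(x/s)$ for $s>0$, and $k_0\equiv0$. The \emph{deconvolved censored expectile estimator} $\check\alpha_n$ is the smallest minimizer over $[-1,1]$ of $|\check\Psi|$, where
\[
\check\Psi(t)\equiv\frac1m\sum_{i\in I_5}w_i\,(g_\tau+\theta k_{\check\sigma})\big(\log Y_i-\eX_i^\top\check\eb_n-t\big).
\]

Step 2 is a minimum distance construction in the tradition of \cite{Yatracos85}, and (\ref{T1}) tests independence between residuals and covariates, as in \cite{BW02}. That estimators built from tests can exploit an irregular error law is known from \cite{BBS17}. Step 4 uses the Fourier inversion of \cite{SC90}. The new point is Lemma \ref{lem_key}: whatever value $\sigma$ takes, the error law must be regular at the scales below $\sigma$.

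\begin{theorem}\label{th_upper}
Let $\tau\in(0,1)$ and $1\le p\le n/\log^2n$. There is a constant $C$ such that, for all $x>0$,
\[
\limsup_{n\to\infty}\ \sup_{{\cal P}_n}\ \PP\big[|\check\alpha_n-\alpha|>x\,r_{n,p}\big]\le\frac Cx .
\]
If $\tau=1/2$, the same holds with $n^{-1/2}$ in place of $r_{n,p}$.
\end{theorem}

The models with $\eX\sim{\cal N}_p(\mathbf 0,\eI)$ and a continuous $G_0\ge\zeta$ are covered by both theorems. Comparing the two terms of (\ref{rate}) gives the critical dimension.

\begin{corollary}
For $\tau\ne1/2$ and $1\le p\le n/\log^2n$, the minimax rate in probability for $\alpha$ over ${\cal P}_n$ is $r_{n,p}$. An estimator with error $O_\PP(n^{-1/2})$ uniformly over ${\cal P}_n$ exists if and only if
\[
p=O\Big(\frac{(n\log n)^{3/5}}{(\log\log n)^{2/5}}\Big).
\]
\end{corollary}

\begin{remark}\label{rem_quantile}
The same method gives a comparison with quantiles. Replace the last condition of (A2) by $\PP[\varepsilon\le0]=\tau$. For $\log n\le p\le n/\log^2n$ and any $\tau\in(0,1)$, Theorem \ref{th_lower} then holds with $(p/n)^{3/4}(\log\log n)^{1/2}(\log n)^{-1/4}$ in place of $r_{n,p}$. The error densities used are within a factor $1+o(1)$ of a normal density. Thus, without smoothness, a root-$n$ quantile intercept is already impossible at $p\asymp(n\log n)^{1/3}$.
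\end{remark}

It remains to compare $r_{n,p}$ with the error of the censored expectile estimator of \cite{C24}. For model (\ref{model}), it is
\[
(\widetilde\alpha_n,\widetilde\eb_n)\equiv\mathop{\mathrm{arg\,min}}_{a,\bb}\sum_{i=1}^n\frac{\delta_i}{\widehat G_n(Y_i)}\rho_\tau(\log Y_i-a-\eX_i^\top\bb),
\]
where $\widehat G_n$ is the Kaplan--Meier estimator of $G_0$ on the full sample. Without censoring, all the weights equal one.

\begin{theorem}\label{th_erm}
Let $\tau\ne1/2$, $p\to\infty$ and $p/n\to0$. Assume (A1), $\eX\sim{\cal N}_p(\mathbf 0,\eI)$ and no censoring.\\
(i) There are error laws satisfying (A2), depending on $n$, for which $\PP[|\widetilde\alpha_n-\alpha|\ge c\sqrt{p/n}]\to1$.\\
(ii) For every positive sequence $\pi_n\to0$, there is an error law satisfying (A2), not depending on $n$, for which $\PP[|\widetilde\alpha_n-\alpha|\ge\pi_n\sqrt{p/n}]\to1$.
\end{theorem}

With $\pi_n=p^{-1/4}$, part (ii) shows that the root-$n$ rate of this estimator does not extend, under (A2) alone, to any such sequence $p\to\infty$. At $p\asymp n^{3/5}$, its worst-case error is at least of order $n^{-1/5}$, while $\check\alpha_n$ still has rate $n^{-1/2}$.

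The estimator $\check\alpha_n$ serves to identify the minimax rate, and we do not propose it for practical use. It depends on $M$ and $\zeta$, and we know no efficient algorithm for Step 2. We have not proved a limit law for it, nor a matching upper bound for non-Gaussian designs.

\section{Proofs}\label{sec_proofs}

Throughout this section, $n$ is large enough. For the lower bound we perturb the normal density by a high-frequency function, as is usual in deconvolution \citep{Fan91}. Here, however, the blur is a vector of $\R^n$ that lies in a known subspace of dimension $p$, so the observations cannot be treated one at a time. Let $\XX$ be the $n\times p$ design matrix.

\begin{lemma}\label{lem_tv}
Assume (A5\/$'$) and $\log n\le p\le n/\log^2n$, and let $L\equiv4\log n$. There are $c_1,c_2>0$, depending only on $M$, with the following property. For any $z=z_n\in\R$, let
\[
h\equiv c_1\sqrt{\frac{p}{nL}},\qquad a\equiv c_2\sqrt{\frac{p\log L}{nh}},\qquad u(x)\equiv a\Big\{\psi\Big(\frac{x-z}h\Big)-\E\,\psi\Big(\frac{N-z}h\Big)\Big\}.
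\]
Then $\|u\|_\infty\to0$. Let $\XX$, $\eb\sim{\cal N}_p(\mathbf 0,\eI/n)$ and $\eW\in\R^n$ be independent, and put $\eZ\equiv\XX\eb+\eW$. Denote by $P_0$ and $P_1$ the laws of $(\XX,\eZ)$ when the components of $\eW$ are i.i.d.\ with density $\phi$ and $(1+u)\phi$, respectively. Then the total variation distance between $P_0$ and $P_1$ tends to zero.
\end{lemma}

\pf{Lemma \ref{lem_tv}}
The first claim follows from $a^2\asymp\sqrt{pL/n}\,\log L\to0$.

Put $J(\eW)\equiv\prod_i(1+u(W_i))$. The likelihood ratio is $\Lambda\equiv dP_1/dP_0=\E_0[J(\eW)\mid\XX,\eZ]$. Under $P_0$, let $\eW'$ be a conditionally independent copy of $\eW$ given $(\XX,\eZ)$. Given $\XX$, the vectors $\eW$ and $\eW'$ are standard normal and jointly Gaussian, with cross-covariance
\[
\eS\equiv(\eI+\XX\XX^\top/n)^{-1}.
\]
We use Mehler's formula \citep[Chapter 4]{Janson97}. There are symmetric $j$-tensors $J_j$, the normalized Hermite coefficients of $J$, such that for every cross-covariance $\mathbf 0\preceq\eS\preceq\eI$,
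\begin{equation}\label{mehler}
\E[J(\eW)J(\eW')]=\sum_{j\ge0}\langle J_j,\eS^{\otimes j}J_j\rangle .
\end{equation}
All the terms are nonnegative. With our $\eS$, the left side is $\E_0[\Lambda^2\mid\XX]$.

Since the entries of $\XX$ are independent, centered and sub-Gaussian, there is $K_1=K_1(M)$ such that the event ${\cal E}\equiv\{\|\XX\|^2\le K_1n\}$ has probability tending to one \citep[Theorem 4.4.5]{V18}. The operator $\E[\ind_{\cal E}\eS^{\otimes j}]$ is self-adjoint and nonnegative on symmetric $j$-tensors. Let $\lambda_j$ be its largest eigenvalue and $B$ a corresponding eigenvector. The nonzero homogeneous polynomial $P(\ex)\equiv\langle B,\ex^{\otimes j}\rangle$ satisfies $\lambda_jP(\ex)=\E[\ind_{\cal E}P(\eS\ex)]$. Evaluating this at a maximizer of $|P|$ on the unit sphere gives
\begin{equation}\label{eig}
\lambda_j\le\sup_{\|\ex\|=1}\E\big[\ind_{\cal E}\|\eS\ex\|^j\big].
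\end{equation}

Fix a unit vector $\ex$. On ${\cal E}$,
\[
\|\eS\ex\|^2\le\ex^\top\eS\ex\le1-\frac{\|\XX^\top\ex\|^2}{(1+K_1)n}.
\]
A linear combination, with a unit vector of coefficients, of independent variables with densities bounded by $M$ has a density bounded by $\sqrt2M$ \citep[Theorem 1.2]{RV15}. The $p$ components of $\XX^\top\ex$ are independent and of this form. A ball of radius $\sqrt{tp}$ in $\R^p$ has volume at most $(2\pi et)^{p/2}$. Therefore
\[
\PP\big[\|\XX^\top\ex\|^2\le tp\big]\le(K_2t)^{p/2},\qquad K_2\equiv4\pi eM^2 .
\]
Let $V$ satisfy $\PP[V\le v]=v^{p/2}$ on $[0,1]$, and put $\varrho\equiv1-c_0Vp/n$ with $c_0\equiv1/(2(1+K_1)K_2)$. Then $\varrho\ge1/2$, and $K_2\|\XX^\top\ex\|^2/p$ is stochastically larger than $V$. Hence (\ref{eig}) gives $\lambda_j\le\E[\varrho^j]$ for all $j$. Applying (\ref{mehler}) again, now with cross-covariance $\varrho\eI$, we obtain
\begin{equation}\label{second}
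\E_0[\ind_{\cal E}\Lambda^2]\le\E\sum_j\varrho^j\langle J_j,J_j\rangle=\E\big[(1+\gamma(\varrho))^n\big],
\end{equation}
where $\gamma(\varrho)$ is the covariance of $u(N_1)$ and $u(N_2)$ for standard normal $N_1,N_2$ with correlation $\varrho$.

By Fourier inversion, and since $1/2\le|\omega|\le2$ on the support of $\FF\psi$,
\begin{align*}
\gamma(\varrho)&\le\frac{a^2}{4\pi^2}\iint\FF\psi(\omega)\FF\psi(\omega')\exp\Big(-\frac{\varrho(\omega+\omega')^2+(1-\varrho)(\omega^2+\omega'^2)}{2h^2}\Big)d\omega\,d\omega'\\
&\le C_0\,a^2h\exp\Big(-\frac{1-\varrho}{4h^2}\Big),
\end{align*}
with $C_0$ an absolute constant. Choose $c_1^2=c_0/4$ and $c_2^2=1/(8C_0)$. Then $n\gamma(\varrho)\le(p/8)e^{-LV}\log L$. We split the expectation in (\ref{second}) according to whether $V\ge1/2$, $L^{-1/2}\le V<1/2$ or $V<L^{-1/2}$:
\[
\E_0[\ind_{\cal E}\Lambda^2]\le\exp\Big(\frac{p\log L}{8n^2}\Big)+2^{-p/2}\exp\Big(\frac p8e^{-\sqrt L}\log L\Big)+L^{-p/4}L^{p/8}=1+o(1).
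\]
Since $\E_0[\Lambda\mid\XX]=1$, it follows that $\E_0|\Lambda-1|\le2\PP[{\cal E}^c]+(\E_0[\ind_{\cal E}\Lambda^2]-\PP[{\cal E}])^{1/2}\to0$.
\eop

\pf{Theorem \ref{th_lower}}
Suppose that two mixtures of models have intercepts at least $2d$ apart and are at total variation distance $v$. Then every estimator errs by at least $d$, with probability at least $(1-v)/2$, in some model. Independent censoring cannot increase $v$, so we may suppose that the $T_i^*$ are observed. Let $z$ be the $\tau$-expectile of $N$, and let $s\in(0,1]$ be a small constant depending on $\tau$. We treat the two terms of $r_{n,p}$ separately.

Take $\eb=\mathbf 0$, $\varepsilon=s(N-z)$ and $\alpha\in\{0,sn^{-1/2}\}$. Here $v=\PP[|N|\le1/2]<1/2$, which gives the term $n^{-1/2}$. It dominates when $p<\log n$.

For $p\ge\log n$, apply Lemma \ref{lem_tv} with this $z$. Let $z_1$ be the $\tau$-expectile of the density $(1+u)\phi$. Since $\E[g_\tau(N-z)]=0$, $g_\tau$ is positively homogeneous and $\psi$ is even,
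\begin{align*}
\int g_\tau(x-z)(1+u(x))\phi(x)dx&=ah^2\int g_\tau(y)\psi(y)\phi(z+hy)dy\\
&=ah^2\Big(\theta\phi(z)\int|y|\psi(y)dy+o(1)\Big).
\end{align*}
The identity $|y|=\pi^{-1}\int(1-\cos\omega y)\,\omega^{-2}d\omega$ gives $\int|y|\psi(y)dy=-\pi^{-1}\int\FF\psi(\omega)\,\omega^{-2}d\omega<0$. The slopes of $g_\tau$ are bounded above and below and $\theta\neq0$, so
\[
|z_1-z|\asymp ah^2\asymp(p/n)^{5/4}L^{-3/4}(\log L)^{1/2}.
\]
Set $T_i^*=s(Z_i-z)$. Under $P_0$ and $P_1$, this is a mixture of models (\ref{model}) with slopes $s\eb$ and with intercepts $0$ and $s(z_1-z)$, respectively. Both error laws satisfy (A2) when $s$ is small. Conditioning the prior on $\|\eb\|\le1$ changes each mixture by at most $p/n$ in total variation and ensures (A3). Thus $v\to0$, which gives the second term.
\eop

\pf{Remark \ref{rem_quantile}}
Let $z_0$ be the $\tau$-quantile of $N$. Choose $y_0$ with $\int_{-\infty}^{y_0}\psi\ne0$, and apply Lemma \ref{lem_tv} with $z=z_0-hy_0$. Since $\int\psi=0$, we have $\E\,\psi((N-z)/h)=o(h)$. Hence
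\[
\int_{-\infty}^{z_0}u\phi=ah\Big(\phi(z_0)\int_{-\infty}^{y_0}\psi+o(1)\Big).
\]
The two quantiles therefore differ by an amount of order $ah\asymp(p/n)^{3/4}L^{-1/4}(\log L)^{1/2}$, and we conclude as above.
\eop

We turn to the upper bound. From here to the end of the proof of Theorem \ref{th_upper}, all bounds are uniform over ${\cal P}_n$. Convolution does not increase a concentration function. Cutting the line into intervals of length $h$ also gives, for any law $H$ and any function $u$,
\begin{equation}\label{conc}
Q_H(sh)\le(1+s)Q_H(h),\qquad \sup_t\int\Big|u\Big(\frac{x-t}h\Big)\Big|dH(x)\le C\|u\|_*Q_H(h),
\end{equation}
where $\|u\|_*\equiv\sup_x(1+x^2)|u(x)|$. The next lemma contains everything we need about censoring.

\begin{lemma}\label{lem_km}
There is a random variable $\nu\ge0$, determined by the block $I_1$, such that $\E[\nu^2]\le C/n$ and, for a new observation with weight $w$ and every square integrable $f$,
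\[
\big|\E[wf(\eX,\log Y)\mid I_1]-\E[f(\eX,T^*)]\big|\le\nu\,\E[f^2(\eX,T^*)]^{1/2}.
\]
\end{lemma}

\pf{Lemma \ref{lem_km}}
Let $D(t)\equiv G_0(t)/\max(\widehat G(t),\zeta)-1$. By (A1), the difference in the statement equals $\E[D(T)f(\eX,T^*)\mid I_1]$. By the Cauchy--Schwarz inequality we may take $\nu^2\equiv\E[D^2(T)\mid I_1]$. If $G_0(t)<\zeta$, then $|D(t)|\le1$, and by (A4) these values of $t$ contribute at most $1/n$.

If $G_0(t)\ge\zeta$, then $|D(t)|\le|\widehat G(t)-G_0(t)|/\zeta$. Let $S(s)\equiv\PP[T\ge s]$. Let $\bar Y$ be the largest $Y_i$ in $I_1$, and $y(s)$ the number of $Y_i\ge s$ in $I_1$. The martingale representation of the Kaplan--Meier estimator \citep[Section 3.2]{FH91} gives
\[
\E\Big[\Big(\frac{\widehat G(t)}{G_0(t\wedge\bar Y)}-1\Big)^2\Big]=\E\int_0^t\frac{\widehat G^2(s-)}{G_0^2(s)}\frac{\ind_{y(s)>0}}{y(s)}\frac{|dG_0(s)|}{G_0(s)}\le\frac{2}{m\zeta^4}\int_0^t\frac{|dG_0(s)|}{S(s)} .
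\]
Here we used that $y(s)$ is binomial, so that $\E[\ind_{y(s)>0}/y(s)]\le2/(mS(s)G_0(s))$. By Fubini's theorem, the last integral has mean at most one when $t$ is distributed as $T$. Finally, $\PP[\bar Y<t]\le(1-\zeta S(t))^m$. This bound has mean at most $1/(m\zeta)$, because $S(T)$ is uniform.
\eop

\begin{lemma}\label{lem_adm}
If $K=K(M,\zeta)$ is large enough, the true triple $(\eb,F,\eSig)$ is admissible with probability tending to one.
\end{lemma}

\pf{Lemma \ref{lem_adm}}
We condition on $I_1$ and suppose that $\nu\le\eta$, which fails with probability at most $C/\bar p$. By Lemma \ref{lem_km} and (\ref{conc}), the bias of $\widehat\E_2[f]$ is at most $\eta$ in (\ref{T1}) and at most $C\eta\sqrt{Q_F(h)}$ in (\ref{T2}). It remains to bound the centered averages.

The functions in (\ref{T1}) are differences of indicators of intersections of two half-spaces in $\R^{p+1}$. These sets have Vapnik--Chervonenkis dimension at most $Cp$, and $0\le w\le1/\zeta$. The expected supremum of the centered averages is thus at most $C\sqrt{p/m}$ \citep[Theorems 2.6.4 and 2.14.1]{VW96}. By the bounded differences inequality, the supremum is at most $C\eta$ with probability at least $1-e^{-\bar p}$.

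For (\ref{T2}), fix $h\in{\cal H}$. Write $\ey=(\bb'-\eb,t)/h\in\R^{p+1}$ and $f_\ey\equiv w\,\psi(W/h-(\eX^\top,1)\ey)$. Bound $w$ by $1/\zeta$ and integrate first in $W$, using (\ref{conc}) for $\psi$ and $\psi'$. For all integers $j\ge2$, this gives
\[
\E|f_\ey|^j\le C^jQ_F(h),\qquad \E|f_\ey-f_{\ey'}|^j\le j!\,C^j\|\ey-\ey'\|^jQ_F(h).
\]
In a ball of radius one, take $2^{-i}$-nets with at most $(3\cdot2^i)^{p+1}$ points, starting from the center, and link each point to the nearest point of the preceding net. Apply Bernstein's inequality, with exponent $x+(i+2)(p+2)$, to the center and to each link of generation $i$. Summing over $i$, we find that with probability at least $1-e^{-x}$ all centered averages indexed by the ball are at most
\[
C\Big(\sqrt{Q_F(h)(p+x)/n}+(p+x)/n\Big).
\]
For an integer $l\ge1$, the indices with $\ell\le l$ satisfy $\|\bb'-\eb\|/h\le e^l$ and $|t|/h\le n^2$. They are covered by at most $e^{C_1l\bar p}$ unit balls, with $C_1$ an absolute constant. Take $x=(C_1+1)l\bar p$ and a union bound over these balls, over $l$ and over $h\in{\cal H}$. The failure probability is at most $Ce^{-\bar p}\log n$. Using $l=\lceil\ell\rceil\le2\ell$ gives (\ref{T2}).
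\eop

The next lemma is deterministic. For a law $H$, we measure its oscillation at scale $h$ by
\[
A_H(h)\equiv\sup_t\Big|\int\psi\Big(\frac{x-t}h\Big)dH(x)\Big| .
\]
Define also $\bar\psi$ by $\FF\bar\psi(\omega)\equiv\FF\chi(\omega/2)-\FF\chi(4\omega)$. This transform equals one on the support of $\FF\psi$ and vanishes unless $1/4\le|\omega|\le4$. In particular, $\psi=\psi*\bar\psi$ and $\int\bar\psi=0$.

\begin{lemma}\label{lem_key}
Suppose that the true triple is admissible and that $\sigma>0$. Then:\\
(i) $Q_F(\sigma)\le C\eta$ and $\sigma\le C\eta$.\\
(ii) For every $h\in{\cal H}$ with $h\le\sigma$, and with $\ell_h\equiv\log(3+\sigma/h)$,
\[
A_F(h)\le C\Big(\eta^{3/2}\sqrt{\ell_h\,h/\sigma}+\eta^2\ell_h\Big).
\]
\end{lemma}

\pf{Lemma \ref{lem_key}}
Let $(\bb,H,\eSig')$ be the chosen candidate, so that $\bb=\check\eb_n$. Put $\sigma'^2\equiv(\bb-\eb)^\top\eSig'(\bb-\eb)$. The numbers $\sigma$, $\sigma'$ and $\|\bb-\eb\|$ are within constant factors of each other. Write $Q\equiv Q_F+Q_H$. Since both triples are admissible, their expectations of any test function differ by at most the sum of their two tolerances.

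\textit{(i)} Use (\ref{T1}) with $\ev=\eb-\bb$ and $\bb'=\bb$. Under the candidate, the expectation is zero. Under the true triple, it is
\[
\E\big[\mathrm{sgn}(N)\ind_{W+\sigma N>t}\big]=\tfrac12\PP\big[|W-t|\le\sigma|N|\big]\ge\tfrac12\PP[|N|\ge1]\,F([t,t+\sigma]).
\]
Hence $Q_F(\sigma)\le C\eta$. Exchanging the two triples gives $Q_H(\sigma')\le C\eta$, so $Q(\sigma)\le C\eta$ by (\ref{conc}). Chebyshev's inequality and (\ref{conc}) give $1/2\le(1+C/\sigma)Q_F(\sigma)$. Since $\sigma\le2\sqrt M$, this implies $\sigma\le C\eta$.

\textit{(ii)} Let $u\equiv\psi(\cdot/h)*F$ and $v\equiv\psi(\cdot/h)*H$. Let $\phi_s$ be the ${\cal N}(0,s^2)$ density. Using (\ref{T2}) with $\bb'=\eb$ and with $\bb'=\bb$, we get
\begin{equation}\label{two}
\|u-\phi_{\sigma'}*v\|_\infty+\|\phi_\sigma*u-v\|_\infty\le C\lambda,\qquad \lambda\equiv\eta\sqrt{Q(h)\ell_h}+\eta^2\ell_h .
\end{equation}
The tests cover only $|t|\le n$, but for $|t|>n$ all four functions are $O(n^{-2})$, by Chebyshev's inequality and the decay of $\psi$.

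With $s^2\equiv\sigma^2+\sigma'^2$, relation (\ref{two}) gives $\|u-\phi_s*u\|_\infty\le C\lambda$. By iteration, $\|u-\phi_{s\sqrt j}*u\|_\infty\le Cj\lambda$ for all $j\ge1$. On the other hand, $u=u*h^{-1}\bar\psi(\cdot/h)$, $\int\bar\psi=0$ and $s\ge h$, so
\[
\|\phi_{s\sqrt j}*u\|_\infty\le\|\phi_{s\sqrt j/h}*\bar\psi\|_1\|u\|_\infty\le\frac{\|u\|_\infty}{\sqrt j}\int|y\bar\psi(y)|dy .
\]
Choose a fixed $j$ that makes the right side at most $\|u\|_\infty/2$. The same argument applies to $v$, and we conclude that
\begin{equation}\label{AQ}
A_F(h)+A_H(h)\le C\Big(\eta\sqrt{Q(h)\ell_h}+\eta^2\ell_h\Big),\qquad h\in{\cal H},\ h\le\sigma .
\end{equation}

We now bound $Q$ in terms of $A$. Let $h_0$ be the largest power of two not exceeding $\sigma$, which is at most one by (i), and let $h_j\equiv2^{-j}h_0$. The function $f_0(x)\equiv8\sin^2(x/2)/x^2$ is nonnegative, integrable and at least one on $[0,1]$. It also satisfies $f_0=f_0*\chi$. Hence $Q_F(h)\le\|f_0\|_1\|\chi(\cdot/h)*F\|_\infty$, and likewise for $H$. The definition of $\psi$ gives
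\[
2^j\chi(x/h_j)=\chi(x/h_0)+\sum_{i=1}^j2^i\psi(x/h_i).
\]
Together with (\ref{conc}) and $Q(h_0)\le C\eta$, this yields
\begin{equation}\label{QA}
2^jQ(h_j)\le C\eta+C\sum_{i=1}^j2^i\big(A_F(h_i)+A_H(h_i)\big).
\end{equation}
For $h_j\in{\cal H}$, put $q_j\equiv\max_{0\le i\le j}2^iQ(h_i)$ and $d_j\equiv2^j(1+j)\eta^2$. Since $\ell_{h_i}\asymp1+i$, inserting (\ref{AQ}) in (\ref{QA}) gives $q_j\le C(\eta+\sqrt{q_jd_j}+d_j)$. Therefore $q_j\le C(\eta+d_j)$, that is,
\[
Q(h)\le C\big(\eta h/\sigma+\eta^2\ell_h\big).
\]
Substituting this in (\ref{AQ}) proves (ii).
\eop

\pf{Theorem \ref{th_upper}}
We first check the estimator of $\sigma$. Condition on $I_1$ and $I_2$, and suppose that $\nu\le\eta$ and that the true triple is admissible. For a unit vector $\ev$, the variable $\ev^\top\eX\,(T^*-\eX^\top\check\eb_n)$ has second moment at most $C$. Hence the covariance matrix of $\bm\xi_i$ has norm at most $C$. By Lemma \ref{lem_km}, its mean $\bm\mu$ satisfies $\|\bm\mu-\eSig(\eb-\check\eb_n)\|\le C\nu$. With Lemma \ref{lem_key}(i), this gives
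\[
\big|(\bm\mu^\top\eSig^{-1}\bm\mu)^{1/2}-\sigma\big|\le C\nu,\qquad \|\bm\mu\|\le C\eta .
\]
The matrix $\sum_{i\in I_3}\eX_i\eX_i^\top$ is Wishart and $p/m\to0$. Thus $\|\bm\Omega\|\le C$ with probability tending to one. If $\bm\mu\ne\mathbf 0$, the ratio $\bm\mu^\top\eSig^{-1}\bm\mu/\bm\mu^\top\bm\Omega\bm\mu$ is a chi-square variable divided by its $m-p+1$ degrees of freedom, so it equals $1+O_\PP(n^{-1/2})$. Given $I_3$ with $\|\bm\Omega\|\le C$, the statistic $U$ has mean $\bm\mu^\top\bm\Omega\bm\mu$ and variance at most
\[
C\big(\|\bm\mu\|^2/n+p/n^2\big)\le C\bar p/n^2 .
\]
Since $|\sqrt{x_+}-\sqrt y|\le|x-y|^{1/2}$ for $y\ge0$, and $\nu=O_\PP(n^{-1/2})$, we obtain
\[
\sqrt{U_+}-\sigma=O_\PP(\bar p^{1/4}n^{-1/2})=o_\PP(\kappa).
\]
Let ${\cal G}$ be the event that the true triple is admissible and $0\le\sigma-\check\sigma\le2\kappa$. We have shown that $\PP[{\cal G}]\to1$.

Now condition on $I_1,\dots,I_4$ and work on ${\cal G}$. Since $|\check\Psi(\check\alpha_n)|\le|\check\Psi(\alpha)|$ and $\Psi(\alpha)=0$,
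\begin{equation}\label{inv}
(1-|\theta|)\,|\check\alpha_n-\alpha|\le|\Psi(\check\alpha_n)|\le2\sup_{|t|\le1}|\check\Psi(t)-\Psi(t)| .
\end{equation}
With $V\equiv W+\sigma N$, we have $\check\Psi-\Psi=S_1+\theta S_2+\theta S_3$, where
\begin{align*}
S_1(t)&\equiv\check\Psi(t)-\E[(g_\tau+\theta k_{\check\sigma})(V-t)],\\
S_2(t)&\equiv\E[(k_{\check\sigma}-k_\sigma)(V-t)],\\
S_3(t)&\equiv\E[|V-t|+k_\sigma(V-t)]-\E|W-t| .
\end{align*}
Let $\bar k(x)\equiv k(x)-xk'(x)$, so that $\FF\bar k=2\FF k+\omega(\FF k)'$. We can write $\FF k(\omega)=-\FF\chi(\omega/R)\int_0^1e^{v\omega^2/2}dv$. This function and its first three derivatives are bounded by $CR^3e^{2R^2}$ and vanish outside $[-2R,2R]$. Consequently,
\begin{equation}\label{Gamma}
\|\FF k\|_1+\|k\|_\infty+\|\bar k\|_*\le C\Gamma,\qquad \Gamma\equiv e^{3R^2}=n^{3/100}.
\end{equation}

\textit{The term $S_1$.} Bound the centered average containing $g_\tau$ by its absolute value at $t=0$ plus the integral of its absolute derivative over $[-1,1]$. Its expected supremum is then at most $Cn^{-1/2}$. By Fourier inversion, the centered average containing $k_{\check\sigma}$ is an integral of centered averages of bounded variables, and its expected supremum is at most $C\check\sigma\|\FF k\|_1n^{-1/2}$. The bias due to the weights is at most $C\nu(1+|\theta|\check\sigma\|k\|_\infty)$, by Lemma \ref{lem_km}. Since $\check\sigma\le\sigma\le C\eta$,
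\begin{equation}\label{S1}
\E\sup_{|t|\le1}|S_1(t)|\le C(n^{-1/2}+\nu)(1+|\theta|\Gamma\eta).
\end{equation}
If $\sigma=0$, then $S_2=S_3=0$. We therefore suppose that $\sigma>0$.

\textit{The term $S_2$.} We have $\partial k_s(x)/\partial s=\bar k(x/s)$. By (\ref{conc}), (\ref{Gamma}) and Lemma \ref{lem_key}(i),
\begin{equation}\label{S2}
\|S_2\|_\infty\le C\|\bar k\|_*\int_{\check\sigma}^\sigma Q_F(s)ds\le C\Gamma\eta\kappa .
\end{equation}

\textit{The term $S_3$.} We have $S_3=B*F$, with the even function $B(x)\equiv\E[|x+\sigma N|+k_\sigma(x+\sigma N)]-|x|$. The integrable function $\E|x+\sigma N|-|x|$ has Fourier transform $2(1-e^{-\sigma^2\omega^2/2})/\omega^2$. By the definition of $k$,
\[
\FF B(\omega)=\frac{2(1-e^{-\sigma^2\omega^2/2})}{\omega^2}\big(1-\FF\chi(\sigma\omega/R)\big).
\]
This function is integrable and vanishes for $|\omega|\le R/\sigma$. Inserting the partition of unity $\sum_h\FF\psi(h\omega)$, we get
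\[
\FF B(\omega)=\sum_{h\in2^{\mathbb Z},\ h<2\sigma/R}h\;b_h(h\omega)\;h\FF\psi(h\omega),
\]
where
\[
b_h(y)\equiv\frac{2}{y^2}\Big(1-e^{-\sigma^2y^2/(2h^2)}\Big)\Big(1-\FF\chi\Big(\frac{\sigma y}{hR}\Big)\Big)\FF\bar\psi(y).
\]
For a Schwartz function $f$, the derivatives of $y\mapsto f(ay)$ on $\{|y|\ge1/4\}$ are bounded uniformly in $a>0$. Hence $b_h$ and $b_h''$ are bounded by $C$ and supported in $[-4,4]$. It follows that $b_h$ is the Fourier transform of a function of $L^1$ norm at most $C$. Since $h\FF\psi(h\omega)$ is the transform of $\psi(\cdot/h)$,
\[
\|S_3\|_\infty\le C\sum_{h\in2^{\mathbb Z},\ h<2\sigma/R}h\,A_F(h).
\]
The terms with $h<1/n$ contribute at most $C/n$. As $R\ge2$, Lemma \ref{lem_key}(ii) applies to all the others. Summing the geometric series and using $\sigma\le C\eta$, we obtain
\begin{equation}\label{S3}
\|S_3\|_\infty\le C\Big(\frac{\eta^{5/2}\sqrt{\log R}}{R^{3/2}}+\frac{\eta^3\log R}{R}+\frac1n\Big)\le C\,r_{n,\bar p}.
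\end{equation}
The last inequality holds because $\eta\le1/\log n$, which implies $\eta R\log R\to0$.

It remains to compare $\Gamma\eta\kappa$ with the rate. Since $\bar p^{1/12}\ge n^{1/24}$ and $1/24>3/100$,
\[
\Gamma\eta\kappa=\frac{n^{3/100}\,\bar p^{3/4}\log n}{n}\le\frac{\bar p^{5/6}}{n\sqrt{\log n}}=\big(n^{-1/2}\big)^{1/3}\Big(\frac{(\bar p/n)^{5/4}}{(\log n)^{3/4}}\Big)^{2/3}\le r_{n,\bar p}\le2r_{n,p}.
\]
Combine (\ref{inv}) with (\ref{S1})--(\ref{S3}), and use $\E[\nu]\le Cn^{-1/2}\le C\kappa$. This gives
\[
\E\big[|\check\alpha_n-\alpha|\ind_{\cal G}\big]\le C\big(n^{-1/2}+|\theta|\,r_{n,p}\big).
\]
Both statements follow from Markov's inequality and $\PP[{\cal G}]\to1$.
\eop

\pf{Theorem \ref{th_erm}}
In this proof $\eta\equiv\sqrt{p/n}$. Let $z$ be the $\tau$-expectile of a standard normal variable $N_0$. Take $\varepsilon=sS(N_0-z)$, where $S\in(0,1]$ is independent of $N_0$ and $s$ is a small constant. By the positive homogeneity of $g_\tau$, assumption (A2) holds. Put $\varpi_n\equiv\PP[S\le1/n]$.

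For (i), let $S$ be uniform on $\{1/n,1\}$, so that $\varpi_n=1/2$. For (ii), choose a fixed law of $S$ with $\varpi_n\ge(\pi_n+\eta+p^{-1/2})^{1/2}$ for all large $n$. This is possible because the right side tends to zero, and the constants below may then depend on this law. In both cases, $\E[g_\tau^2(\varepsilon)]$ is bounded away from zero and
\begin{equation}\label{small}
\eta^2+n^{-1/2}=o(\varpi_n\eta).
\end{equation}

Write $\ev=(a,\mathbf d)\equiv(\widetilde\alpha_n-\alpha,\widetilde\eb_n-\eb)$ and $\bar\eX_i\equiv(1,\eX_i^\top)^\top$. The first-order condition is $\sum_i\bar\eX_ig_\tau(\varepsilon_i-\bar\eX_i^\top\ev)=\mathbf 0$. Hence, for some $c_i\in[1-|\theta|,2]$,
\[
\frac1n\sum_i\bar\eX_ig_\tau(\varepsilon_i)=\Big(\frac1n\sum_ic_i\bar\eX_i\bar\eX_i^\top\Big)\ev .
\]
Since $p/n\to0$, the eigenvalues of the matrix lie in $[c,C]$ with probability tending to one. The first component of the left side is $O_\PP(n^{-1/2})$. Given the errors, its other $p$ components are i.i.d.\ centered normal with variance $n^{-2}\sum_ig_\tau^2(\varepsilon_i)$. Since $p\to\infty$, it follows that $c\eta\le\|\ev\|\le C\eta$ with probability tending to one.

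The function $g_\tau$ is Lipschitz. By symmetrization and the contraction inequality, the centered averages of $g_\tau(\varepsilon_i-\bar\eX_i^\top\ev)-g_\tau(\varepsilon_i)$ have expected supremum at most $C\eta^2$ over $\|\ev\|\le C\eta$. The first-order condition for the intercept therefore gives
\[
\E\big[g_\tau(\varepsilon-a+\|\mathbf d\|N)\big]=O_\PP(\eta^2+n^{-1/2}),
\]
where the expectation is over $(\varepsilon,N)$ only. Removing $a$ changes the left side by at most $2|a|$, and what remains is $\theta\,\E\big[\,|\varepsilon+\|\mathbf d\|N|-|\varepsilon|\,\big]$. For every $x$ we have $\E|x+\|\mathbf d\|N|\ge\max(|x|,\|\mathbf d\|\sqrt{2/\pi})$. We use the second bound on $\{S\le1/n\}$ and the first elsewhere, and obtain
\[
2|a|\ge|\theta|\varpi_n\big(\|\mathbf d\|\sqrt{2/\pi}-C/n\big)-O_\PP(\eta^2+n^{-1/2}).
\]
With $\|\mathbf d\|\ge c\eta-|a|$ and (\ref{small}), this gives $|a|\ge c\,\varpi_n\eta$ with probability tending to one. This proves (i). It also proves (ii), since there $\varpi_n/\pi_n\to\infty$.
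\eop

\end{document}
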